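# PARTICLE FILTERING UNDER MEASURABLE FEEDBACK OF SMOOTH ESTIMATES: A GAUSSIAN LIMIT IN TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A particle filter is considered whose own estimates select the input of the system. The input then depends on the sampling errors, and convergence theory for a fixed input does not apply. We assume a fixed horizon, a positive continuous process noise density, finite moments, polynomially bounded dynamics and a smooth positive likelihood, with bounds uniform in the input. The controller receives the observations and finitely many nondegenerate $C^1$ statistics of polynomial growth, such as the state estimate. We prove that the loop with $N$ particles approaches, in total variation, the loop containing the optimal filter plus an explicit Gaussian perturbation. This holds uniformly over *all measurable* controllers, without continuity of the dynamics, and at rate $N^{-1/2+\varepsilon}$ on bounded noise realizations. If $C^1$ is weakened to Hölder continuity of every exponent below one, even consistency can fail.

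**Keywords:** Nonlinear filters, particle filter, closed loop, convergence, total variation

## 1. INTRODUCTION

Let a system with state $x_t\in\mathbb R^n$, input $u_t$ and vector output $y_t$ be given by

$$x_t=f(x_{t-1},u_t)+v_t,\qquad y_t=h(x_t,u_t)+e_t,\qquad t=1,\dots,T. \tag{1}$$

The initial state has law $\pi_0$, the noises have densities $p_v$ and $p_e$, and all these variables are independent. We collect them in $\omega=(x_0,v_{1:T},e_{1:T})$. The input takes values in an arbitrary measurable space, and $f,h$ are jointly measurable. Time variation can be included in the input.

Write $\nu(\phi)=\int\phi\,d\nu$, and put

$$K_t(x,dx')=p_v(x'-f(x,u_t))\,dx',\qquad \rho_t(x)=p_e(y_t-h(x,u_t)).$$

The conditional law $\pi_t$ of $x_t$ given $y_{1:t},u_{1:t}$ satisfies

$$\eta_t=\pi_{t-1}K_t,\qquad \bar\rho_t=\rho_t/\eta_t(\rho_t),\qquad \pi_t(\phi)=\eta_t(\bar\rho_t\phi). \tag{2}$$

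Its mean is the optimal estimate $\hat x_t$. A particle filter (Gordon *et al.* 1993) computes an approximation $\hat x_t^N$. Hu, Schön and Ljung (2007) proved, for a slightly modified filter and a fixed observation record, that $\mathrm E|\hat x_t^N-\hat x_t|^4=O(N^{-2})$. Their first step is to take the input deterministic and absorb it into the dynamics. We ask what happens when the input is an *arbitrary* function of the earlier estimates.

One cannot condition on the input and quote an open-loop theorem, because this conditioning changes the law of the particles. An estimate is a real number and could in principle encode the entire particle cloud. The controller could then choose an input for which that cloud is unrepresentative.

The open-loop theory, including the central limit theorem, is found in (Del Moral 2004, Chopin 2004). Results with feedback use additional structure. Coquelin *et al.* (2008) treat smooth policies, and Beskos *et al.* (2016) prove a central limit theorem when kernels and weights depend smoothly on particle statistics. Lim *et al.* (2023) use finite input sets. Tan and Xu (2026) state bounds for bounded functions under a mixing assumption. Bayraktar *et al.* (2026) obtain the rate $N^{-1/2}$ for controllers that see every particle. They work in continuous time without resampling, and need a dimension-dependent number of state derivatives of the dynamics, bounded uniformly in the input.

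Our main result requires no continuity of $f$ or of the controller. Besides giving the rate, it identifies the joint law of the errors in total variation, uniformly over controllers. We know of no earlier result of this kind for particle filters.

The underlying intuition comes from elsewhere. Noisy answers prevent overfitting by adaptive queries (Dwork *et al.* 2015), and the randomness of a sample can itself serve as noise (Bhaskar *et al.* 2011). Here each half of the particles conceals the other half from the controller.

## 2. A PARTICLE FILTER IN CLOSED LOOP

Fix a function $\psi:\mathbb R^n\to\mathbb R^k$. The filter reports an approximation of $m_t=\pi_t(\psi)$. The choice $\psi(x)=x$ gives $\hat x_t$, and adding the distinct quadratic monomials also gives the covariance. A *controller* is any sequence of measurable maps $\kappa_t$, possibly depending on $N$.

**Algorithm 1.** Particle filter with feedback

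1. Draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$, and set $t=1$.
2. Control: apply $u_t=\kappa_t(y_{1:t-1},m^N_{1:t-1})$ and observe $y_t$.
3. Time update: set $\tilde x_t^i=f(x_{t-1}^i,u_t)+v_t^i$, with independent $v_t^i\sim p_v$.
4. Measurement update: form
$$\pi_t^N=\frac{\sum_i\rho_t(\tilde x_t^i)\,\delta_{\tilde x_t^i}}{\sum_i\rho_t(\tilde x_t^i)}$$
and report $m_t^N=\pi_t^N(\psi)$.
5. Resampling: draw $x_t^1,\dots,x_t^N$ independently from $\pi_t^N$. Increase $t$ and return to step 2.

The random numbers of the algorithm are independent of $\omega$, and $\hat x_t^N$ is the mean of $\pi_t^N$. We compare $m_t^N$ with the optimal $m_t$ for the inputs that were actually applied. The scaled errors are

$$W_t=\sqrt N\,(m_t^N-m_t),\qquad W=W_{1:T}\in\mathbb R^{kT}.$$

For fixed inputs and observations, the classical asymptotic covariance $\Sigma$ of $W$ is as follows. Let $D_t\phi=\bar\rho_t(\phi-\pi_t(\phi))$. For $\theta=\theta_{1:T}\in\mathbb R^{kT}$,

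$$\theta^{\mathsf T}\Sigma\theta=\sum_{t=1}^T\eta_t(b_t^2),\qquad b_T=D_T(\theta_T\cdot\psi),\qquad b_t=D_t(\theta_t\cdot\psi+K_{t+1}b_{t+1}). \tag{3}$$

Under the conditions below, $\Sigma$ is positive definite. Let $L$ be its lower triangular Cholesky factor, with $k\times k$ blocks $L_{ts}$. The leading $kt\times kt$ blocks of $\Sigma$ and $L$ depend only on $y_{1:t},u_{1:t}$. In closed loop we evaluate them along the realized trajectory and define

$$\zeta^N=L^{-1}W.$$

## 3. THE MAIN RESULT

We use three conditions.

**H1.** The density $p_v$ is continuous and positive, and $x_0$ and $v_t$ have moments of all orders. The function $\sup_u|f(x,u)|$ is bounded by a polynomial in $|x|$.

**H2.** The density $p_e$ is bounded, positive and $C^1$. Each $h(\cdot,u)$ is $C^2$. On bounded sets of $x$, the function $h$ and its first two $x$-derivatives are bounded uniformly in $u$.

**H3.** The function $\psi$ is $C^1$ and of polynomial growth, and $1,\psi_1,\dots,\psi_k$ are linearly independent.

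**Theorem 1.** Assume H1–H3 and fix $T$. Let $\zeta$ be standard normal in $\mathbb R^{kT}$ and independent of $\omega$. For all $R,\varepsilon>0$ and $p\ge1$ there is a constant $C$, independent of $N$ and of the controller, such that

$$\sup_A\Big|P\big((\omega,\zeta^N)\in A,\ |\omega|\le R\big)-P\big((\omega,\zeta)\in A,\ |\omega|\le R\big)\Big|\le CN^{-1/2+\varepsilon}, \tag{4a}$$

$$\mathrm E\big(|m_t^N-m_t|^p;\ |\omega|\le R\big)\le CN^{-p/2},\qquad t\le T. \tag{4b}$$

The supremum is over Borel sets. If the loops for $N=1,2,\dots$ are driven by the same $\omega$, with any controllers, then

$$m_t^N-m_t\to0\quad\text{w.p.1}. \tag{4c}$$

PROOF. See Appendix A.

*Remark 1.* Define the *ideal loop* by giving the controller

$$m_t+N^{-1/2}\sum_{s\le t}L_{ts}\zeta_s \tag{5}$$

in place of $m_t^N$. States, outputs, inputs and reports are the same function of $(\omega,\zeta)$ in this loop as they are of $(\omega,\zeta^N)$ in Algorithm 1. Since $R$ is arbitrary, the total variation distance between the two loops tends to zero, uniformly over controllers. In particular, their expected costs agree asymptotically for every bounded measurable cost.

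*Remark 2.* The law of $W^{\mathsf T}\Sigma^{-1}W$ tends to $\chi^2_{kT}$, uniformly over controllers. Thus the open-loop confidence ellipsoid for the whole error trajectory retains its asymptotic level. Section 4 shows that individual errors need not be asymptotically normal.

*Remark 3.* The exponent $1/2$ in (4a) cannot be increased. Take $T=1$, $f=h=0$, scalar standard normal noises and $\psi(x)=x^2$. Then $Nm_1^N$ is $\chi_N^2$ and independent of $\omega$. The one-term Edgeworth expansion gives $P(\zeta^N\le0)-1/2\sim1/(3\sqrt{\pi N})$.

## 4. ILLUSTRATION AND COUNTEREXAMPLES

First consider a relay. Let $x_t=u_tx_{t-1}+v_t$ with $u_t\in\{-1,0,1\}$, $h=0$, $\psi(x)=x$, and standard normal $x_0,v_t,e_t$. For $u_1=0$ and $u_2=\pm1$, formula (3) gives

$$L=\begin{pmatrix}1&0\\u_2&\sqrt2\end{pmatrix}.$$

For either fixed input, $W_2$ tends in law to $\mathcal N(0,3)$. With $u_2=\operatorname{sign}\hat x_1^N$, Theorem 1 gives the limit $|\zeta_1|+\sqrt2\,\zeta_2$. This is not normal, and its mean is $\sqrt{2/\pi}$. Feedback therefore changes the error at leading order.

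To see why the information given to the controller must be restricted, consider

$$x_t=\cos(u_tx_{t-1})+v_t,\qquad y_t=\lambda x_t+e_t, \tag{6}$$

with real inputs and standard normal $x_0,v_t,e_t$. Conditions H1 and H2 hold, so the filter converges under every measurable feedback of $\hat x_t^N$.

**Theorem 2.** Consider (6) with $u_1=0$.

(a) For every $\lambda$, one can choose $u_2$ as a measurable function of the particles $\tilde x_1^1,\dots,\tilde x_1^N$ so that

$$\liminf_{N\to\infty}P\Big(\hat x_2^N-\hat x_2\ge\frac1{4(1+\lambda^2)}\Big)\ge\frac13. \tag{7}$$

(b) Let $\lambda=0$ and $0<\varepsilon<1/8$. There is a function $\psi:\mathbb R\to\mathbb R$, independent of $N$, such that $\psi(x)-x$ is bounded by $\varepsilon$ and Hölder continuous of every exponent below one, and (7) holds for suitable controllers $u_2=\kappa^N(m_1^N)$. In particular, $m_2^N-m_2$ does not tend to zero in probability.

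PROOF. See Appendix B.

In part (b), every hypothesis of Theorem 1 holds except the differentiability of $\psi$.

## 5. CONCLUDING COMMENTS

Under H1–H3 and on a fixed horizon, a controller that sees the particles only through smooth statistics effectively sees the optimal filter in Gaussian noise. The fourth-moment rate of Hu, Schön and Ljung therefore persists in closed loop on bounded noise realizations, without their likelihood threshold. Theorem 2 shows that this depends on the regularity of the statistic that is fed back.

The constants have not been tracked in $T$ or $R$, and only multinomial resampling at every step is covered. We have not determined whether the $\varepsilon$ in (4a), or the smoothness of $h$, can be removed.

## Appendix A. PROOF OF THEOREM 1

The theorem follows from two propositions about a fixed record $y=y_{1:T}$ with $|y|\le R_0$. Let $P^y$ be the law of Algorithm 1 when this record replaces the output of the system. The controller remains active. Except in the deduction of Theorem 1, probabilities in this appendix refer to $P^y$.

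Constants $c,C>0$ are independent of $N$, $y$, the inputs and the controller. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. We write $Z\prec1$ if $\|Z\|_p\le C_{p,\varepsilon}N^\varepsilon$ for all $p\ge1$ and $\varepsilon>0$.

Put $\pi_0^N=\pi_0$, $\eta_t^N=N^{-1}\sum_i\delta_{\tilde x_t^i}$, and

$$\Delta_t=\sqrt N(\pi_t^N-\pi_t),\qquad H_t=\sqrt N(\eta_t^N-\eta_t),\qquad S_t=\eta_t^N(\bar\rho_t).$$

Let $\mathcal F_t$ be generated by the $\tilde x_s^i$ with $s\le t$. Given $\mathcal F_{t-1}$, the $\tilde x_t^i$ are independent with law $\mu_t=\pi_{t-1}^NK_t$. Since $\eta_t(D_t\phi)=0$,

$$S_t\Delta_t(\phi)=H_t(D_t\phi)=N^{-1/2}\sum_iD_t\phi(\tilde x_t^i),\qquad \sqrt N(S_t-1)=H_t(\bar\rho_t), \tag{A.1}$$

$$H_t(\phi)=\Delta_{t-1}(K_t\phi)+N^{-1/2}\sum_i\big(\phi(\tilde x_t^i)-\mu_t(\phi)\big). \tag{A.2}$$

The relation $m_s^N=m_s+W_s/\sqrt N$ expresses $u_t$ recursively as a measurable, everywhere defined function of $W_{1:t-1}$. The same then holds for $K_t,\rho_t,\eta_t,\pi_t$ and $D_t$.

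Let $V(x)=1+|x|$. Denote by $\mathcal G_t(j)$ the class of jointly measurable real functions $g_w(x)$, $w\in\mathbb R^{kt}$, with $|g_w|\le V^j$. These are the test functions that can be selected after seeing $t$ reports.

**Proposition 1.** For $1\le t\le T$ and every $j$, uniformly in $g\in\mathcal G_t(j)$,

$$\Delta_t(g_{W_{1:t}})\prec1,\qquad H_t(g_{W_{1:t}})\prec1.$$

**Proposition 2.** For every $\varepsilon>0$, the law of $\zeta^N$ under $P^y$ is within $CN^{-1/2+\varepsilon}$ of $\mathcal N(0,I)$ in total variation.

**Deduction of Theorem 1.** By H1 and H2, $|\omega|\le R$ implies $|y|\le R_0$ for some $R_0$, whatever the inputs. Let $\Xi$ denote all the particles. Multiplying conditional laws in time order shows that $(y,\Xi,x_{0:T})$ has law

$$dy\;P^y(d\Xi)\;\pi_0(dx_0)\prod_{t=1}^TK_t(x_{t-1},dx_t)\rho_t(x_t). \tag{A.3}$$

This factorization also confirms (2) whenever the input depends only on past outputs and particles.

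The inputs can be reconstructed from $(y,\zeta^N)$ through (5), and then $\omega$ from $(x_{0:T},y,\zeta^N)$. Integrating out the states in (A.3) therefore gives

$$P\big((\omega,\zeta^N)\in A,\ |\omega|\le R\big)=\int_{|y|\le R_0}\mathrm E^y\Lambda_A(y,\zeta^N)\,dy$$

for a function with $0\le\Lambda_A\le\|p_e\|_\infty^T$. The ideal loop satisfies the same formula, with the same $\Lambda_A$ and a standard normal second argument. Proposition 2 now gives (4a).

By Lemma 1 below, $|W|$ and $|\zeta^N|$ are comparable, so $\zeta^N\prec1$. Applying Proposition 2 with $\varepsilon=1/4$ to $|\zeta^N|^p$ truncated at $N^{1/4}$ gives

$$\mathrm E^y|\zeta^N|^p\le\mathrm E|\zeta|^p+C+\mathrm E^y\big(|\zeta^N|^p;\ |\zeta^N|^p>N^{1/4}\big)\le C.$$

With (A.3), this proves (4b). Taking $p=4$, using the Borel–Cantelli lemma and letting $R\to\infty$ proves (4c). □

Two lemmas are needed for the propositions.

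**Lemma 1.** The following hold uniformly over input sequences.

(i) For every $j$ there is $j'$ with $K_tV^j\le CV^{j'}$. Also $\eta_t(V^j)+\pi_t(V^j)\le C$ and $\bar\rho_t\le C$. On each fixed ball, $\bar\rho_t\ge c$, and $\nabla\bar\rho_t$ is bounded and equicontinuous.

(ii) There is a ball $B_1$ with $\pi_{t-1}(B_1)\ge3/4$. If $\nu(B_1)\ge1/2$, the density of $\nu K_t$ is at least $c$ on each fixed ball.

(iii) $\eta_t((\theta\cdot D_t\psi)^2)\ge c|\theta|^2$ for $\theta\in\mathbb R^k$, and $cI\le\Sigma\le CI$.

(iv) There is a fixed ball $B$ with the following property. One can choose points $x_1^*,\dots,x_k^*\in B$ and coordinate indices $j_1,\dots,j_k$ such that the matrix $J$ with columns $\partial_{j_l}(D_t\psi)(x_l^*)$ satisfies $\|J\|+\|J^{-1}\|\le C$.

*Proof.* The bound on $K_tV^j$ follows from H1. Suppose that $\pi_{t-1}$ has uniformly bounded moments. Then so does $\eta_t$, and Markov's inequality gives $B_1$. The rest of (ii) follows because $f$ is bounded on $B_1$ and $p_v$ is positive and continuous. By H2, $\rho_t$ is bounded above, and bounded below on each ball. Hence $c\le\eta_t(\rho_t)\le C$ and $\pi_t\le C\eta_t$, which closes the induction. The gradient assertions follow from H2 and the chain rule.

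The functions $1,\psi_1,\dots,\psi_k$ are linearly independent on some ball $B_0$, since the finite-dimensional spaces of linear relations on increasing balls decrease to zero. Thus $\int_{B_0}(\theta\cdot\psi-a)^2dx\ge c|\theta|^2$ for all real $a$. Together with (i) and (ii), this gives the first part of (iii). In (3) we then have

$$c|\theta_t|-C\sum_{s>t}|\theta_s|\le\eta_t(b_t^2)^{1/2}\le C|\theta|.$$

Backward induction on $t$ gives the bounds on $\Sigma$.

For (iv), take $|\theta|=1$ and $b=\theta\cdot D_t\psi$, and let $X,X'$ be independent with law $\eta_t$. Since $\eta_t(b)=0$ and $\eta_t(b^4)\le C$,

$$2c\le\mathrm E(b(X)-b(X'))^2\le(\operatorname{osc}_Bb)^2+C\eta_t(B^c)^{1/2}.$$

For a large fixed $B$, some partial derivative of $b$ must therefore have modulus at least $c'>0$ somewhere in $B$. Select the columns of $J$ successively, each time taking $\theta$ orthogonal to those already selected. Then $|\det J|\ge(c')^k$, and the columns are bounded. □

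The next lemma concerns one generation of particles. Its identity is a version of the density formulas for ratios and roots of estimating equations (Geary 1944, Skovgaard 1990). Splitting off a smooth component is a standard device for limit theorems in total variation (Bally and Caramellino 2016). Let $B'$ be the ball $B$ with its radius increased by one.

**Lemma 2.** Fix $t$ and the inputs, and let $\mu$ be a probability measure with $\mu(dx)\ge c_0\,dx$ on $B'$. Let $X_1,\dots,X_N$ be independent, with at least $\lfloor N/2\rfloor$ of them having law $\mu$. Put

$$S=N^{-1}\sum_i\bar\rho_t(X_i),\qquad U=S^{-1}N^{-1/2}\sum_iD_t\psi(X_i).$$

There are uniform constants $r,c,C>0$, depending on $c_0$, for which the following holds when $N\ge C$. On an extension of the probability space there is an event $\mathcal E$ with $P(\mathcal E^c)\le e^{-cN}$ and $S\ge c$ on $\mathcal E$. For jointly measurable real $a_w(x)$, define

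$$\Psi(w,\theta)=\mathrm E\Big[\exp\Big(\mathrm iN^{-1/2}\sum_ia_w(X_i)+\mathrm iS\,\theta\cdot(U-w)\Big);\mathcal E\Big].$$

For every bounded measurable $\chi$ vanishing on $|w|\ge r\sqrt N$,

$$\mathrm E\Big[\chi(U)S^{-k}e^{\mathrm iN^{-1/2}\sum_ia_U(X_i)};\mathcal E\Big]=(2\pi)^{-k}\iint\chi(w)\Psi(w,\theta)\,d\theta\,dw. \tag{A.4}$$

If $|w|<r\sqrt N$, $|a_w|\le G$ on $B'$ and $CG\le\Theta\le\sqrt N$, then

$$\int_{|\theta|>\Theta}|\Psi(w,\theta)|\,d\theta\le CN^{k/2}e^{-c\Theta^2}. \tag{A.5}$$

Finally, for every Borel set $A$,

$$P(U\in A,\ |U|<r\sqrt N)\le e^{-cN}+CN^{k/2}\operatorname{Leb}(A). \tag{A.6}$$

*Proof.* (1) Let $\mathcal Q$ be the product of the $k$ cubes of side $r$ centred at $x_1^*,\dots,x_k^*$. For $x=(x_1,\dots,x_k)\in\mathcal Q$ and $z\in\mathbb R^k$ with $|z|<r$, put

$$F_z(x)=\sum_{l=1}^k\bar\rho_t(x_l)\big(\psi(x_l)-m_t-z\big).$$

Write $x=(s,s')$, where $s\in\mathbb R^k$ contains coordinate $j_l$ of $x_l$ for each $l$. By equicontinuity, a fixed small $r$ ensures that the cubes lie in $B'$ and that

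$$\|\partial_sF_z-J\|\le1/(2\|J^{-1}\|).$$

The domain is convex, so $s\mapsto F_z(s,s')$ is injective, with Jacobian determinant at least $c$ in modulus. For $X$ uniform on $\mathcal Q$, both $F_z(X)$ and its density are therefore bounded by $C$.

(2) Group the variables of law $\mu$ into at least $N/(3k)$ disjoint blocks of size $k$. The measure $\mu^{\otimes k}$ dominates $\beta$ times the uniform law on $\mathcal Q$, for a fixed $\beta>0$. Generate each block by first tossing an independent coin that selects this uniform law with probability $\beta$.

Let $\mathcal E$ be the event that at least $n_0=\lceil\beta N/(4k)\rceil$ blocks are uniform. Hoeffding's inequality bounds $P(\mathcal E^c)$, and Lemma 1(i) gives $S\ge c$ on $\mathcal E$. It suffices to prove (A.4) and (A.5) conditionally on each outcome of the coins in $\mathcal E$.

(3) Freeze everything except the coordinates $s$ of one uniform block. Let $Y_z$ be the sum of $\bar\rho_t(X_i)(\psi(X_i)-m_t-z)$ over the particles outside this block. Then $z(s)=U/\sqrt N$ is the unique solution of $F_z(s,s')+Y_z=0$.

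By step (1), the $C^1$ map $z(s)$ is injective on $\{|z(s)|<r\}$. Differentiating the equation gives $\partial_sz=(NS)^{-1}\partial_sF_z$. The substitution $w=\sqrt N z(s)$ thus has

$$S^{-k}\,ds=N^{k/2}\,|\det\partial_sF_z|^{-1}\,dw.$$

After integrating the frozen variables, the left side of (A.4) becomes

$$N^{k/2}\int\chi(w)\,\mathrm E\Big[p_w(-Y_z)\,e^{\mathrm iN^{-1/2}\sum'a_w(X_i)}\Big]dw,\qquad z=w/\sqrt N.$$

Here $\sum'$ omits the chosen block, and $p_w$ is a bounded density of the complex measure

$$\mathrm E\Big[e^{\mathrm iN^{-1/2}\sum_{l\le k}a_w(X_l)};\ F_z(X)\in\cdot\,\Big],\qquad X\text{ uniform on }\mathcal Q.$$

The corresponding complex measure for $Y_z$ also has a bounded integrable density, because there is a second uniform block. The inner expectation is therefore the convolution at zero of two functions in $L^1\cap L^2$. Plancherel's formula, with Fourier variable $\theta/\sqrt N$, gives (A.4), since $F_z+Y_z=\sqrt N\,S(U-w)$.

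(4) Let $\alpha(\theta)$ be the Fourier transform of $p_w$ at $\xi=\theta/\sqrt N$. Then $|\Psi|\le|\alpha|^{n_0}$, and Plancherel's formula gives $\int|\alpha|^2d\theta\le CN^{k/2}$.

Suppose first that $a_w=0$, and let $Z,Z'$ be independent copies of $F_z(X)$. The variable $\xi\cdot(Z-Z')/|\xi|$ is bounded and has a bounded density. With probability at least $1/2$, the distance from $\xi\cdot(Z-Z')$ to $2\pi\mathbb Z$ is consequently at least $c\min(|\xi|,1)$. Since $1-|\alpha|^2=\mathrm E[1-\cos(\xi\cdot(Z-Z'))]$,

$$(1-|\alpha|^2)^{1/2}\ge c\min(|\xi|,1).$$

For general $a_w$, the left side is the standard deviation of the unimodular variable whose mean is $\alpha$. Including $a_w$ changes it by at most $kG/\sqrt N$. Hence $|\alpha|^2\le e^{-c\Theta^2/N}$ for $|\theta|>\Theta$. Applying this bound to $n_0-2$ factors and integrating the other two proves (A.5).

For (A.6), take $a=0$, $G=\Theta=0$ and an indicator $\chi$, and use $S\le C$. □

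**Proof of Proposition 1.** We use induction on $t$, starting from $\Delta_0=0$.

(1) The maximum of $N$ copies of $|x_0|$ or $|v_t|$ is $\prec1$. By H1, $\max_iV(\tilde x_t^i)\prec1$, and hence $\mu_t(V^j)\prec1$. Both quantities in the proposition are bounded by $\sqrt N$ times a variable that is $\prec1$. By the Cauchy–Schwarz inequality, it suffices to show that they exceed each $N^\varepsilon$ with negligible probability.

Let $\Omega_t=\{\pi_{t-1}^N(B_1)\ge1/2\}$. By induction, $P(\Omega_t^c)$ is negligible. On $\Omega_t$, Lemma 2 applies to $\mu_t$ with a fixed $c_0$.

(2) Let $\phi$ be selected from $\mathcal G_{t-1}(j)$, that is, before report $t$. The first term in (A.2) is $\prec1$ by induction. For any index set $I$ and $p\ge2$, the conditional Marcinkiewicz–Zygmund inequality gives

$$\mathrm E\Big|N^{-1/2}\sum_{i\in I}\big(\phi(\tilde x_t^i)-\mu_t(\phi)\big)\Big|^p\le C\,\mathrm E\mu_t(V^{jp}).$$

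Thus $H_t(\phi)\prec1$. Apply this to $\bar\rho_t$ and the components of $D_t\psi$. By (A.1), $P(S_t<1/2)$ is negligible and $W_t\prec1$.

(3) Now let $g\in\mathcal G_t(j)$. For fixed $w\in\mathbb R^k$, apply (A.2) to $g_{W_{1:t-1},w}$ and split the sum into two halves. Let $Z(w)$ be any of the three resulting terms. By step (2), $Z(w)\prec1$ uniformly in $w$.

The whole function $Z(\cdot)$ is determined by $\mathcal F_{t-1}$ and at most $\lceil N/2\rceil$ of the new particles. Condition on these, and use (A.6) with

$$A=\{w:|w|\le N^{1/4},\ |Z(w)|>N^\varepsilon\}.$$

Taking expectations gives, for large $N$,

$$\begin{aligned}P(|Z(W_t)|>N^\varepsilon)\le{}&P(\Omega_t^c)+P(|W_t|>N^{1/4})+e^{-cN}\\&+CN^{k/2}\int_{|w|\le N^{1/4}}P(|Z(w)|>N^\varepsilon)\,dw.\end{aligned}$$

Every term is negligible, which proves the assertion for $H_t$. Applying it to $D_tg$ and using (A.1) proves the assertion for $\Delta_t$. □

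**Proof of Proposition 2.** For fixed inputs and real $g$ of polynomial growth, define $Q_0=0$ and

$$Q_t(\theta_{1:t};g)=\eta_t(b^2)+Q_{t-1}(\theta_{1:t-1};K_tb),\qquad b=D_t(\theta_t\cdot\psi+g). \tag{A.7}$$

Then $Q_t(\cdot\,;0)$ is the quadratic form of the leading block of $\Sigma$. Put $\Gamma_0=1$ and

$$\Gamma_t(w;g)=(2\pi)^{-kt}\int e^{-\mathrm i\theta\cdot w-Q_t(\theta;g)/2}\,d\theta,$$

where the inputs are those that the controller selects when $W_{1:t}=w$.

For fixed inputs, $(\theta,s)\mapsto Q_t(\theta;sg)$ is a nonnegative quadratic form. It is therefore the covariance form of a centred Gaussian vector $(Z,Z')\in\mathbb R^{kt}\times\mathbb R$. The integral above equals the density of $Z$ at $w$ multiplied by $\mathrm E(e^{\mathrm iZ'}\mid Z=w)$. Lemma 1(iii) gives

$$|\Gamma_t(w;g)|\le\Gamma_t(w;0)\le Ce^{-c|w|^2}. \tag{A.8}$$

Let $d_0=0$ and $d_t=3d_{t-1}+3k+7$. We prove by induction that, for all $j$ and $\delta>0$, with $\ell=N^\delta$,

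$$\Big|\mathrm E\big[\chi(W_{1:t})e^{\mathrm i\Delta_t(g_{W_{1:t}})}\big]-\int\chi(w)\Gamma_t(w;g_w)\,dw\Big|\le C\ell^{d_t}N^{-1/2}, \tag{A.9}$$

uniformly over measurable $|\chi|\le1$ and $g\in\ell\,\mathcal G_t(j)$. For $t=0$ the difference vanishes. For $t\ge1$ it is bounded, so we may assume that $\delta\le1/4$ and that $N$ is large.

(1) *Truncation and linearization.* By Proposition 1 and (A.8), restricting $\chi$ to $|w_t|\le\ell$ has negligible effect. By (A.1),

$$\Delta_t(g)-H_t(D_tg)=(1-S_t)\Delta_t(g).$$

At $g=g_{W_{1:t}}$, Proposition 1 bounds the $L^1$ norm of this difference by $C\ell^2N^{-1/2}$. We may therefore replace the exponent in (A.9) by $\mathrm iH_t(D_tg_{W_{1:t}})$.

(2) *Fixing the last report.* Condition on $\mathcal F_{t-1}$. On $\Omega_t$, apply Lemma 2 with $U=W_t$, $a_w=D_tg_{W_{1:t-1},w}$, $G=C\ell$ and $\Theta=\ell^2$.

Inserting $S_t^{-k}1_{\mathcal E}$ costs at most $C\,\mathrm E(|S_t-1|\mid\mathcal F_{t-1})+e^{-cN}$. Use (A.4), discard $|\theta|>\ell^2$ by (A.5), and then remove $\mathcal E$ from $\Psi$. The last two errors, and the contribution of $\Omega_t^c$, are negligible. Up to $C\ell^2N^{-1/2}$, the expectation in (A.9) thus equals

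$$(2\pi)^{-k}\int_{|w|\le\ell}\int_{|\theta|\le\ell^2}\mathrm E\big[\chi(W_{1:t-1},w)\,e^{\mathrm iH_t(b)-\mathrm iS_t\theta\cdot w}\big]\,d\theta\,dw, \tag{A.10}$$

where $b=D_t(\theta\cdot\psi+g_{W_{1:t-1},w})$. For fixed $(w,\theta)$, the function $b$ belongs to $C\ell^2\mathcal G_{t-1}(j')$ for some fixed $j'$. In particular, it no longer depends on generation $t$.

(3) *Gaussian approximation of generation $t$.* Replacing $S_t$ by one changes the integrand by at most $C\ell^4N^{-1/2}$. Comparing the $N$ conditional characteristic functions with Gaussian ones by Taylor's formula gives

$$\Big|\mathrm E\big(e^{\mathrm iH_t(b)}\mid\mathcal F_{t-1}\big)-e^{\mathrm i\Delta_{t-1}(K_tb)-\operatorname{Var}_{\mu_t}(b)/2}\Big|\le C\mu_t(|b|^3)N^{-1/2}.$$

The right side has expectation at most $C\ell^7N^{-1/2}$. Moreover,

$$\operatorname{Var}_{\mu_t}(b)-\eta_t(b^2)=N^{-1/2}\Delta_{t-1}(K_t(b^2))-N^{-1}\big(\Delta_{t-1}(K_tb)\big)^2$$

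has $L^1$ norm at most $C\ell^5N^{-1/2}$ by Proposition 1. The domain of integration has volume $C\ell^{3k}$. At total cost $C\ell^{3k+7}N^{-1/2}$, the integrand of (A.10) can therefore be replaced by

$$e^{-\mathrm i\theta\cdot w}\,\mathrm E\big[\chi(W_{1:t-1},w)\,e^{-\eta_t(b^2)/2}\,e^{\mathrm i\Delta_{t-1}(K_tb)}\big].$$

(4) *The induction hypothesis.* For each $(w,\theta)$, use (A.9) at time $t-1$, with multiplier $\chi(\cdot,w)e^{-\eta_t(b^2)/2}$, test function $K_tb$, and $3\delta$ in place of $\delta$. The integrated error is at most $C\ell^{3k+3d_{t-1}}N^{-1/2}$, and the main term is

$$(2\pi)^{-k}\int\chi(w_{1:t})\int_{|\theta|\le\ell^2}e^{-\mathrm i\theta\cdot w_t-\eta_t(b^2)/2}\,\Gamma_{t-1}(w_{1:t-1};K_tb)\,d\theta\,dw_{1:t}.$$

For $|\theta|>\ell^2$, Lemma 1 gives $\eta_t(b^2)^{1/2}\ge c|\theta|-C\ell\ge c|\theta|/2$. By (A.8), extending the inner integral to $\mathbb R^k$ has negligible effect. By (A.7), the result is $\int\chi(w)\Gamma_t(w;g_w)\,dw$. This proves (A.9).

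(5) *Conclusion.* Take $t=T$, $g=0$ and $\delta=\varepsilon/d_T$. The law of $W$ is then within $CN^{-1/2+\varepsilon}$ in total variation of

$$\Gamma_T(w;0)\,dw=\prod_{t=1}^T\frac{e^{-|z_t|^2/2}}{(2\pi)^{k/2}\det L_{tt}}\,dw_t,\qquad z_t=L_{tt}^{-1}\Big(w_t-\sum_{s<t}L_{ts}z_s\Big).$$

The blocks $L_{ts}$ depend only on $w_{1:t-1}$. Substituting $z_T,z_{T-1},\dots,z_1$ in turn therefore requires only affine changes of variables. It shows that $z=L^{-1}w$ is standard normal under this measure. □

## Appendix B. PROOF OF THEOREM 2

The proof uses two familiar devices. A one-parameter family of sinusoids can fit an arbitrarily large sample, and a sample can be hidden in the digits of an empirical mean (see Smith 2017).

(1) *An input that causes failure.* Suppose that $u_2\ge N$ is a function of the first generation and that, with probability tending to one,

$$\max_i\operatorname{dist}(u_2\tilde x_1^i,2\pi\mathbb Z)\le8/N. \tag{B.1}$$

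On this event, $\tilde x_2^i=1+v_2^i+O(N^{-2})$ uniformly in $i$. The output $y_2$ is bounded in probability and independent of the $v_2^i$. The functions $\rho_2(x)$ and $x\rho_2(x)$ are Lipschitz, uniformly for bounded $y_2$. Chebyshev's inequality, applied conditionally on $y_2$, gives

$$\hat x_2^N-\frac{1+\lambda y_2}{1+\lambda^2}\to0\quad\text{in probability}.$$

Conditioning on $x_1$ shows that the optimal estimate is

$$\hat x_2=\frac{c_N+\lambda y_2}{1+\lambda^2},\qquad c_N=\mathrm E\big(\cos(u_2x_1)\mid y_{1:2},u_2\big).$$

The state $x_1\sim\mathcal N(1,1)$ is independent of $u_2$, so $|\mathrm Ec_N|\le e^{-N^2/2}$. Since $0\le1-c_N\le2$, it follows that $\liminf P(1-c_N>1/2)\ge1/3$. This proves (7).

(2) *Finding the input.* Suppose that the controller knows numbers $z_i$ with $|z_i-\tilde x_1^i|\le N^{-N-2}$, up to ordering. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le a\le N^N$ such that every $aNz_i/(2\pi)$ is within $1/N$ of an integer. Take the least such $a$ and set $u_2=aN$. Then (B.1) holds, because $2\pi+1<8$. This proves (a).

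(3) *Constructing $\psi$.* For $\lambda=0$, the first generation is an equally weighted sample from $\mathcal N(1,1)$. Start from $\psi^{(1)}(x)=x$, and suppose that $\psi^{(N-1)}$ has Lipschitz constant $\Lambda$.

Divide $[-N,N]$ into $J_N$ equal cells of length at most $N^{-N-2}$, numbered $1,\dots,J_N$. Divide each cell into intervals of length $\delta_N$. The *core* of an interval is its concentric subinterval of length $(1-N^{-3})\delta_N$. On a core with midpoint $x^*$ in cell $j$, set

$$\psi^{(N)}=\delta_N\big\lfloor\psi^{(N-1)}(x^*)/\delta_N\big\rfloor+\delta_N(N+1)^{-j}.$$

Extend $r_N=\psi^{(N)}-\psi^{(N-1)}$ linearly to zero at the ends of each interval, and by zero outside $[-N,N]$. Then $\|r_N\|_\infty\le(\Lambda+2)\delta_N$. Its Lipschitz constant is at most $2N^3(\Lambda+2)$, independently of $\delta_N$. Its Hölder norm of exponent $1-1/N$, including the supremum norm, therefore tends to zero with $\delta_N$.

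Put $\tau_N=\delta_N(N+1)^{-J_N}$. Choose $\delta_N$ so that this Hölder norm is at most $2^{-N}\varepsilon$, and at most $2^{-N}\tau_M/(4M)$ for all $2\le M<N$. Then $\psi=\lim\psi^{(N)}$ has the stated regularity and distance from the identity, and

$$\|\psi-\psi^{(N)}\|_\infty\le\tau_N/(4N).$$

(4) *Decoding.* The part of $[-N,N]$ outside the cores has length $2N^{-2}$. Hence all $N$ particles lie in cores with probability tending to one. If $n_j\le N$ is the number of particles in cell $j$, then on this event

$$\sum_i\psi^{(N)}(\tilde x_1^i)=\delta_N\Big(\text{integer}+\sum_{j=1}^{J_N}n_j(N+1)^{-j}\Big).$$

This is a multiple of $\tau_N$ within $\tau_N/4$ of $Nm_1^N$, so the controller recovers it by rounding. After division by $\delta_N$, the digits of its fractional part in base $N+1$ are the $n_j$. The cell midpoints, with these multiplicities, supply the $z_i$ of step (2). If the decoded counts do not sum to $N$, set $u_2=N$. This proves (7).

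Finally, $m_2^N-m_2$ differs from $\hat x_2^N-\hat x_2$ by at most $2\varepsilon<1/4$. □
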